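\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\convw}{\rightsquigarrow}
\newcommand{\id}{\mathbf{1}}

\title{Sharp Bandwidth Conditions in the Functional Central Limit Theorem for Localized Partial Sums}
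\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel-localized partial sums of a piecewise locally stationary time series are shown to converge to Gaussian white noise with time-varying intensity, uniformly over every pregaussian subset of $L^2([0,1])$. For a non-degenerate long-run variance no other index class is possible, and convergence follows in every separable Banach space that carries the limit. The bandwidths for which this holds are determined exactly, for all moment orders $p>2$ and all polynomial rates of near-epoch dependence with exponent above $1/2$. Under four moments and geometric physical dependence the condition is $h_n\gtrsim n^{-1/2}/\log n$, whereas convergence in $D'(0,1)$ had been established for $h_n\gg n^{-1/4}\log^2n$. Under geometric dependence and for polynomially growing windows, a necessary and sufficient condition is also given for each individual time series. Convergence in $D'(0,1)$ itself holds under two moments for every vanishing bandwidth. A multiscale test for a constant mean is derived as an application.

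\medskip\noindent\textbf{Keywords:} Functional Central Limit Theorem, Kernel-Weighted Partial Sums, Pregaussian Classes, Piecewise Local Stationarity, Physical Dependence Measure

\smallskip\noindent\textbf{MSC Classification:} 60F17, 60G15, 62M10, 62G20
\end{abstract}

%% ====================
\section{Introduction}\label{sec:intro}
%% ====================

When the distribution of a time series drifts or jumps, its features have to be estimated from observations that are close in time. Kernel averages are the standard tool, and inference about a trend depends on how these averages fluctuate jointly across the observation period. The piecewise locally stationary model of \citet{zhou2013}, combined with the physical dependence measure of \citet{wu2005}, is a convenient setting for this question.

For a kernel $K$ and a bandwidth $h_n\to0$, the fluctuations are described by the localized partial sum process and its projections,
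\begin{equation*}
G_n(t)=\frac{1}{\sqrt n\,h_n}\sum_{i=1}^n\big(X_{i,n}-\ex[X_{i,n}]\big)K\Big(\frac{i/n-t}{h_n}\Big),\qquad H_n(f)=\int_0^1f(t)G_n(t)\diff t .
\end{equation*}
\citet[Theorem 1]{heinrichs2026} proved that $G_n$ converges in the space of distributions $D'(0,1)$ to a Gaussian white noise $G$, whose intensity is the local long-run variance. The result assumes four moments, geometric decay of the physical dependence measure and $n^{1/4}h_n/\log^2n\to\infty$. The topology of $D'(0,1)$ is too weak for most statistics that maximize $|H_n(f)|$ over a class $\Gc$. Theorem 3 of the same paper asserts convergence in $\ell^\infty(\Gc)$ for all totally bounded $\Gc\subset L^2([0,1])$, but this cannot hold, since the limit may be unbounded on such a class (see Section \ref{sec:method}). The most one can ask for is convergence over all \emph{pregaussian} classes, which are those on which the limit exists as a tight process.

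Our main result is that this convergence does hold, and we identify the bandwidths for which it does. Suppose that the series has $p>2$ moments and can be approximated in $L^p$, with error $\Oc(k^{-\gamma})$, by a function of its last $k$ innovations, where $\gamma>1/2$. Then $H_n$ converges over every pregaussian class, for every such series, if and only if
\begin{equation}\label{eq:rho}
\rho_n:=\frac{n^{1/p}\,\Psi_n}{\sqrt{nh_n\log(1/h_n)}}=\Oc(1),\qquad\text{where}\quad\Psi_n=\sum_{k=1}^{\lceil nh_n\rceil}k^{-\gamma-1/p}.
\end{equation}
No entropy, envelope or smoothness condition is placed on the class. Under the assumptions of \citet{heinrichs2026}, condition \eqref{eq:rho} reads $h_n\gtrsim n^{-1/2}/\log n$, so that both the mode of convergence and the range of bandwidths are improved.

The proof does not use a strong Gaussian approximation. Even with the optimal error $o_\pr(n^{1/p})$ for partial sums \citep[see][]{karmakar2020}, summation by parts would require $h_n\gtrsim n^{1/p-1/2}$, while the threshold under fast decay is $n^{2/p-1}/\log n$. Instead, we cut $G_n$ into pieces with disjoint supports and truncate their $L^2$-norms at the order $\sqrt{\log n}$. This shows that, with high probability, $G_n$ is within bounded $L^2$-distance of a sub-Gaussian random function. The comparison theorem of \citet{talagrand1987} then handles all pregaussian classes at once.

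A second contribution is a criterion for a single time series. Under geometric dependence and for polynomially growing $nh_n$, convergence over all pregaussian classes is equivalent to the integral of $G_n^2$ being $\Oc_\pr(\log n)$, uniformly over windows of length $h_n$. We also show that convergence in $D'(0,1)$ needs only two moments, summable dependence and $h_n\to0$. This last part uses classical arguments for weighted sums \citep[cf.][]{peligrad1997,dahlhaus2019}.

Three lines of earlier work are close to ours. First, for independent observations, smoothing or otherwise modifying the empirical measure can give uniform central limit theorems over pregaussian classes that are not Donsker \citep{mendelson2006,gine2008,radulovic2009}; see \citet{rohde2010} for diffusions. The aim of assuming only pregaussianity, and the use of Gaussian comparison to reach it, come from these papers. Second, the functional limit theorems for non-stationary time series of \citet{phandoidaen2022}, \citet{palm2025} and \citet{heinrichsrodriguez2026} concern empirical processes or Banach-valued observations, and rest on bracketing entropy. Third, our tail bounds follow the approach of \citet{liu2013} to Nagaev inequalities through approximations with dyadically growing memory. The idea that sub-Gaussian behavior up to a logarithmic level can replace sub-Gaussianity appears in \citet{mendelson2017}, for index sets with an unconditional structure. The power $n^{2/p-1}$ is familiar from uniform consistency of kernel regression \citep{einmahl2005}.

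Section \ref{sec:preliminaries} fixes the framework and Section \ref{sec:method} states the limit theorems. A test for changes in the mean follows in Section \ref{sec:stat_app}. All proofs are collected in Section \ref{sec:proofs}.

%% ====================
\section{Mathematical Preliminaries}\label{sec:preliminaries}
%% ====================

\textbf{White Noise and Pregaussian Classes.} We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2=L^2([0,1])$, and $\|Z\|_p=\ex[|Z|^p]^{1/p}$ for a real random variable $Z$. Weak convergence is denoted by $\convw$. In $D'(0,1)$, it amounts to weak convergence of the pairings with each $\phi\in C_c^\infty(0,1)$ \citep{fernique1967}. In $\ell^\infty(\Gc)$, it is understood as in \citet{vandervaart2023}, and limits are required to be tight.

Let $W$ be an isonormal process on $L^2$, that is, a centered Gaussian process with covariance $\langle f,g\rangle$. For $T,\Gc\subset L^2$, put
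\begin{equation*}
w(T)=\sup_{F\subset T\text{ finite}}\ex\Big[\max_{f\in F}|W(f)|\Big],\qquad\Gc_\delta=\{f-g:f,g\in\Gc,\ \|f-g\|\le\delta\}.
\end{equation*}
The class $\Gc$ is \emph{pregaussian} if $\{W(f)\}_{f\in\Gc}$ has a tight version in $\ell^\infty(\Gc)$. Equivalently, $\Gc$ is totally bounded and $w(\Gc_\delta)\to0$ as $\delta\to0$; see \citet{dudley1967} and Example 1.5.10 of \citet{vandervaart2023}.

A process $\{Z(f)\}_{f\in L^2}$ that is linear in $f$ is \emph{$\tau$-sub-Gaussian} if $\ex[e^{Z(f)}]\le e^{\tau^2\|f\|^2/2}$ for all $f$. A random element $S$ of $L^2$ is $\tau$-sub-Gaussian if $f\mapsto\langle f,S\rangle$ is. By H\"older's inequality, the sum of a $\tau_1$- and a $\tau_2$-sub-Gaussian process is $(\tau_1+\tau_2)$-sub-Gaussian, whatever their dependence. Talagrand's comparison theorem \citep[Theorem 2.10.11]{talagrand2021} gives a universal constant $C$ such that every $\tau$-sub-Gaussian $Z$ satisfies
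\begin{equation}\label{eq:talagrand}
\ex\Big[\sup_{f\in T}|Z(f)|\Big]\le C\tau\,w(T)
\end{equation}
for all countable $T\subset L^2$. For random elements of $L^2$, the bound extends to arbitrary $T$ by separability.

\medskip\noindent\textbf{Piecewise Local Stationarity.} Let $(\eta_i)_{i\in\Z}$ be i.i.d.\ and $\Fc_i=(\eta_k)_{k\le i}$. As in \citet{zhou2013}, we consider break points $0=t_0<\dots<t_{r+1}=1$ and measurable filters $g_0,\dots,g_r$ such that
\begin{equation*}
X_{i,n}=g_j(i/n,\Fc_i),\qquad t_j<i/n\le t_{j+1}.
\end{equation*}
For $t\in(t_j,t_{j+1}]$, define the centered variables and their approximations with memory $k\ge1$ by
\begin{equation*}
\eps_i(t)=g_j(t,\Fc_i)-\ex[g_j(t,\Fc_i)],\qquad\eps_i^{(k)}(t)=\ex[\eps_i(t)\mid\eta_{i-k+1},\dots,\eta_i],
\end{equation*}
and let $\eps_i^{(0)}(t)=0$. We abbreviate $\eps_{i,n}=\eps_i(i/n)$ and $\eps^{(k)}_{i,n}=\eps^{(k)}_i(i/n)$.

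Let $\eps_k^*(t)$ be obtained from $\eps_k(t)$ by replacing $\eta_0$ with an independent copy. For $p\ge2$ and $k\ge0$, the physical dependence measure and the near-epoch dependence coefficient are
\begin{equation*}
\delta_p(k)=\sup_t\|\eps_k(t)-\eps_k^*(t)\|_p,\qquad\lambda_p(k)=\sup_t\|\eps_0(t)-\eps_0^{(k)}(t)\|_p .
\end{equation*}
The latter goes back to \citet{ibragimov1962}. Note that $\lambda_p(0)=\sup_t\|\eps_0(t)\|_p$. The martingale differences $\eps_0^{(j+1)}(t)-\eps_0^{(j)}(t)$ have $L^p$-norm at most $\delta_p(j)$ by Jensen's inequality. Hence, Burkholder's inequality yields
\begin{equation}\label{eq:burkholder}
\lambda_p(k)\le C_p\Big(\sum_{j\ge k}\delta_p(j)^2\Big)^{1/2}.
\end{equation}

%% ====================
\section{Localized Functional Central Limit Theorems}\label{sec:method}
%% ====================

Throughout, $h_n\in(0,1/2)$ and $h_n\to0$. We start with the conditions that identify the limit.

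\begin{assumption}\label{assump:kern}
The kernel $K$ is Riemann integrable, vanishes outside $[-1,1]$ and has integral one.
\end{assumption}

\begin{assumption}\label{assump:error}
The time series has the following properties.
\begin{enumerate}
\item For each $j$, the map $t\mapsto g_j(t,\Fc_0)$ is continuous from $[t_j,t_{j+1}]$ to $L^2(\Omega)$.
\item At least one of the series $\sum_{k\ge0}\delta_2(k)$ and $\sum_{k\ge1}k^{-1/2}\lambda_2(k)$ converges.
\end{enumerate}
\end{assumption}

We show in Section \ref{sec:proof_fidi} that the long-run variance $\sigma^2(t)=\lim_{N\to\infty}N^{-1}\var(\sum_{i=1}^N\eps_i(t))$ then exists and is uniformly continuous between break points. It equals the sum of the autocovariances whenever that sum converges absolutely. Let $W_\sigma(f)=W(\sigma f)$, and let $G$ be the Gaussian random distribution with $\langle\phi,G\rangle=W_\sigma(\phi)$.

\begin{theorem}\label{thm:fidi}
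Let Assumptions \ref{assump:kern} and \ref{assump:error} hold.
\begin{enumerate}
\item If $nh_n\to\infty$, then for every $t\in(0,1)$,
\begin{equation*}
\sqrt{h_n}\,G_n(t)\convw\Nc\Big(0,\ \sigma^2(t-)\int_{-1}^0K^2(x)\diff x+\sigma^2(t+)\int_0^1K^2(x)\diff x\Big).
\end{equation*}
\item Without further conditions on $h_n$, $G_n\convw G$ in $D'(0,1)$.
\item If $\liminf_nnh_n>0$, the finite-dimensional distributions of $\{H_n(f)\}_{f\in L^2}$ converge to those of $W_\sigma$.
\end{enumerate}
\end{theorem}

Neither bandwidth condition can be relaxed. If $nh_n$ is bounded along a subsequence and the observations are independent random signs, then $G_n(t)$ takes a bounded number of values along it. If $nh_n\to0$ along a subsequence and the observations are independent standard normal, then $\sup_{\|f\|\le1}\var(H_n(f))\ge(nh_n)^{-1}\int K^2$ is unbounded. By the Banach--Steinhaus theorem, so is $\var(H_n(f))$ for some fixed $f$.

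Total boundedness of $\Gc$ is not enough to make part 3 uniform. For an orthonormal sequence $(e_k)$, the class $\{e_k/\log^{1/4}k:k\ge2\}$ is totally bounded, and $W$ is almost surely unbounded on it by the Borel--Cantelli lemma. Thus Theorem 3 of \citet{heinrichs2026} fails already for independent standard normal observations. Its proof uses $\sup_n\ex[\|G_n\|^2]<\infty$, whereas in this example $\ex[\|G_n\|^2]\sim h_n^{-1}\int K^2$. The same bound is used for Theorem 2 of that paper, whose statement is correct by part 3 above.

\begin{assumption}\label{assump:poly}
There are $p>2$ and $\gamma>1/2$ with $\sup_{k\ge0}(k+1)^\gamma\lambda_p(k)<\infty$.
\end{assumption}

This implies the second part of Assumption \ref{assump:error}. By \eqref{eq:burkholder}, it holds with $\gamma=\beta-1/2$ whenever $\delta_p(k)\le C(k+1)^{-\beta}$ for some $\beta>1$, that is, for every summable polynomial rate. The following is our main result.

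\begin{theorem}\label{thm:main}
Let Assumptions \ref{assump:kern}--\ref{assump:poly} and condition \eqref{eq:rho} hold. Then
\begin{equation*}
H_n\convw W_\sigma\quad\text{in }\ell^\infty(\Gc),\quad\text{for every pregaussian }\Gc\subset L^2 .
\end{equation*}
If $\inf_t\sigma(t)>0$, then $H_n$ converges weakly in $\ell^\infty(\Gc)$ for no other class $\Gc\subset L^2$.
\end{theorem}

Writing $x_n\gtrsim y_n$ for $\liminf_nx_n/y_n>0$, condition \eqref{eq:rho} is equivalent to
\begin{equation}\label{eq:explicit}
nh_n\gtrsim
\begin{cases}
n^{2/p}/\log n,&\gamma>1-1/p,\\
n^{2/p}\log n,&\gamma=1-1/p,\\
\big(n/\log^{p/2}n\big)^{1/(1+p(\gamma-1/2))},&1/2<\gamma<1-1/p.
\end{cases}
\end{equation}

The theorem can also be read as a statement about topologies. Let $B$ be a separable Banach space into which $L^2$ is continuously and densely embedded, and let $f_\psi\in L^2$ represent the restriction of $\psi\in B^*$ to $L^2$. We say that $B$ \emph{carries} $G$ if there is a Borel random element of $B$, again denoted by $G$, such that $\{\psi(G)\}_{\psi\in B^*}$ is a version of $\{W_\sigma(f_\psi)\}_{\psi\in B^*}$.

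\begin{corollary}\label{cor:banach}
Under the assumptions of Theorem \ref{thm:main} and $\inf_t\sigma(t)>0$, $G_n\convw G$ in every such space $B$ that carries $G$.
\end{corollary}

The bandwidth condition is necessary, including its logarithmic factors, and for every kernel.

\begin{theorem}\label{thm:sharp}
Let Assumption \ref{assump:kern} hold, let $p\ge2$ and $\gamma>1/2$, and suppose that $\rho_n$ is unbounded. Then there are a stationary time series with $\sigma^2\ge1$ and $\sup_{k\ge0}(k+1)^\gamma\lambda_p(k)<\infty$, and a pregaussian class $\Gc$, such that $\sup_{f\in\Gc}|H_n(f)|$ is not bounded in probability. Moreover:
\begin{enumerate}
\item If $\gamma>1-1/p$, the series can be chosen i.i.d.
\item If $\rho_n/n^c$ is unbounded for some $c>0$, the series can be chosen with $\delta_p(k)\le C(k+1)^{-\gamma-1/2}$.
\end{enumerate}
\end{theorem}

For $p=2$, $\rho_n$ always diverges, so that two moments do not suffice in Theorem \ref{thm:main} for any bandwidth. By part 1, the first line of \eqref{eq:explicit} is also the exact threshold under geometric physical dependence, and under $\delta_p(k)=\Oc(k^{-\beta})$ with $\beta>3/2-1/p$. For $1<\beta\le3/2-1/p$, part 2 shows that the power of $n$ in \eqref{eq:explicit} remains optimal when the assumption is placed on $\delta_p$ instead of $\lambda_p$. We do not determine the optimal lower-order factor for this smaller family of time series.

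Theorem \ref{thm:sharp} describes the worst case, and a given series may allow smaller bandwidths. Under geometric dependence, these are characterized by one scalar statistic. Let $I_j=((j-1)h_n,jh_n]\cap[0,1]$, for $1\le j\le\lceil1/h_n\rceil$.

\begin{theorem}\label{thm:criterion}
Let Assumptions \ref{assump:kern} and \ref{assump:error} hold. Suppose that $\lambda_p(k)\le C\chi^k$ for some $p>2$, $\chi\in(0,1)$ and all $k\ge0$, and that $nh_n\gtrsim n^c$ for some $c>0$. Then the following statements are equivalent.
\begin{enumerate}
\item $H_n\convw W_\sigma$ in $\ell^\infty(\Gc)$ for every pregaussian $\Gc$.
\item $\sup_{f\in\Gc}|H_n(f)|=\Oc_\pr(1)$ for every pregaussian $\Gc$.
\item $\max_j\int_{I_j}G_n^2(t)\diff t=\Oc_\pr(\log n)$.
\end{enumerate}
\end{theorem}

In this setting, convergence over all pregaussian classes therefore holds as soon as the kernel average $n^{-1/2}G_n$ attains the classical uniform rate $\sqrt{\log n/(nh_n)}$.

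%% ====================
\section{Application to Change Detection}\label{sec:stat_app}
%% ====================

Consider observations $Y_{i,n}=\mu_n(i/n)+\eps_{i,n}$, with errors as above, and the null hypothesis that $\mu_n$ is constant. Let $\widehat G_n$ be defined as $G_n$, with $Y_{i,n}-n^{-1}\sum_{k=1}^nY_{k,n}$ in place of $\eps_{i,n}$. A class $\Gc$ of candidate shapes for the change leads to the statistic
\begin{equation*}
Q_n(\Gc)=\sup_{f\in\Gc}|\langle f,\widehat G_n\rangle| .
\end{equation*}
For a change of unknown location and duration, a natural choice is
\begin{equation*}
\Gc^\theta=\bigg\{\frac{\id_J}{|J|^{1/2}\log^\theta(e/|J|)}:J\subset[0,1]\text{ an interval of positive length}\bigg\},\qquad\theta>1/2 .
\end{equation*}
This class is pregaussian by L\'evy's modulus of continuity, although its envelope is infinite everywhere.

\begin{proposition}\label{prop:test}
Let the assumptions of Theorem \ref{thm:main} hold.
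\begin{enumerate}
\item Under the null hypothesis, $Q_n(\Gc)\convw\sup_{f\in\Gc}|W_\sigma(f)-\langle f,1\rangle W_\sigma(1)|$ for every pregaussian $\Gc$.
\item Let $\mu_n=\mu_0+\Delta_n\id_{J_n}$, for intervals $J_n\subset[h_n,1-h_n]$ with $h_n\le|J_n|\to0$. If $|\Delta_n|\sqrt{n|J_n|}/\log^\theta(e/|J_n|)\to\infty$, then $Q_n(\Gc^\theta)\to\infty$ in probability.
\end{enumerate}
\end{proposition}

Weighted scans of unsmoothed partial sums are studied by \citet{rackauskas2004} and \citet{koehne2025}. Without smoothing, the weights in $\Gc^\theta$ let a single observation contribute $|\eps_{i,n}|/\log^\theta(en)$, so that the scan diverges for i.i.d.\ errors with polynomial tails. After smoothing at a bandwidth as in \eqref{eq:explicit}, $p$ moments are enough.

%% ====================
\section{Proofs}\label{sec:proofs}
%% ====================

We write $h=h_n$, $\alpha=\gamma-1/2$ and, except in Section \ref{sec:proof_sharp}, $m=nh$. Positive constants $C$ and $c$ do not depend on $n$ and may change from line to line. With $\kappa_i(t)=(\sqrt nh)^{-1}K((i/n-t)/h)$, we have $G_n=\sum_{i=1}^n\eps_{i,n}\kappa_i$, and we put $G_n^{(k)}=\sum_{i=1}^n\eps_{i,n}^{(k)}\kappa_i$. The kernel is bounded, $\kappa_i$ vanishes outside $[i/n-h,i/n+h]$, and each point lies in at most $2m+1$ of these intervals. Together with the Cauchy--Schwarz inequality, this gives
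\begin{equation}\label{eq:kappa}
\|\kappa_i\|\le Cm^{-1/2},\qquad\int_0^1|\kappa_i(t)|\diff t\le Cn^{-1/2},\qquad\sum_{i=1}^n\langle f,\kappa_i\rangle^2\le C(1+m^{-1})\|f\|^2 .
\end{equation}

%% ====================
\subsection{Proof of Theorem \ref{thm:fidi}}\label{sec:proof_fidi}
%% ====================

\begin{lemma}\label{lem:variance}
Under Assumption \ref{assump:error}, there are finite numbers $\Theta(k)$, $k\ge0$, with $\Theta(k)\to0$, such that for finitely many $a_i\in\R$ and $s_i\in(0,1]$,
\begin{equation*}
\Big\|\sum_ia_i\big(\eps_i(s_i)-\eps_i^{(k)}(s_i)\big)\Big\|_2\le\Theta(k)\Big(\sum_ia_i^2\Big)^{1/2}.
\end{equation*}
If $\lambda_2$ decays geometrically, $\Theta$ can be chosen to decay geometrically.
\end{lemma}

\begin{proof}
The variable $\eps_i^{(j+1)}(s_i)-\eps_i^{(j)}(s_i)$ is a function of $\eta_{i-j},\dots,\eta_i$, has conditional mean zero given $(\eta_l)_{l>i-j}$, and has norm at most $\delta_2(j)$. For fixed $j$, these variables are therefore orthogonal. If $\delta_2$ is summable, we may take $\Theta(k)=\sum_{j\ge k}\delta_2(j)$.

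Now let the second series converge. The variables $\eps_i^{(2L)}(s_i)-\eps_i^{(L)}(s_i)$ have norm at most $\lambda_2(L)$ and are independent at distance $2L$ or more. Their weighted sum thus has norm at most $2L^{1/2}\lambda_2(L)(\sum_ia_i^2)^{1/2}$. Summing over $L=k,2k,4k,\dots$ and using that $\lambda_2$ is non-increasing, we may take $\Theta(k)=4\sum_{l>k/2}l^{-1/2}\lambda_2(l)$ for $k\ge1$, and $\Theta(0)=\Theta(1)+\lambda_2(0)$.
\end{proof}

Taking $a_i=\kappa_i(t)$ and integrating over $t$, we obtain
\begin{equation}\label{eq:remainder}
\ex\big[\|G_n-G_n^{(k)}\|^2\big]\le C\,\Theta(k)^2/h .
\end{equation}
The long-run variance $\sigma_k^2(t)=\sum_{|j|<k}\cov(\eps_0^{(k)}(t),\eps_j^{(k)}(t))$ of $\eps_i^{(k)}(t)$ is uniformly continuous between break points. By Lemma \ref{lem:variance}, all limit points of $N^{-1/2}\|\sum_{i=1}^N\eps_i(t)\|_2$ lie within $\Theta(k)$ of $\sigma_k(t)$. Hence $\sigma$ exists, $\sup_t|\sigma(t)-\sigma_k(t)|\le\Theta(k)$, and $\sigma$ is bounded and uniformly continuous between break points.

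\begin{lemma}\label{lem:clt}
Let Assumption \ref{assump:error} hold and let $a_i=a_{i,n}$ be real numbers that vanish for $i\notin\{1,\dots,n\}$. If $\sum_ia_i^2=\Oc(1)$, $\sum_{i\in\Z}(a_{i+1}-a_i)^2\to0$ and $\sum_ia_i^2\sigma^2(i/n)\to v$, then $\sum_ia_i\eps_{i,n}\convw\Nc(0,v)$.
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality, $\max_ia_i^2\le\sum_i|a_{i+1}^2-a_i^2|\to0$. Fix $k$ and let $Z_{n,k}=\sum_ia_i\eps_{i,n}^{(k)}$. Then
\begin{equation*}
v_{n,k}:=\var(Z_{n,k})=\sum_{|j|<k}\sum_ia_ia_{i+j}\cov\big(\eps_{i,n}^{(k)},\eps_{i+j,n}^{(k)}\big)=\sum_ia_i^2\sigma_k^2(i/n)+o(1).
\end{equation*}
Here $a_{i+j}$ is replaced with $a_i$ by the Cauchy--Schwarz inequality, and $\eps_{i+j,n}^{(k)}$ with $\eps_{i+j}^{(k)}(i/n)$ by uniform continuity. The boundedly many pairs separated by a break point contribute $\Oc(\max_ia_i^2)$.

The family $\{\eps_0^{(k)}(t)\}_t$ is relatively compact in $L^2(\Omega)$, so its squares are uniformly integrable. Lindeberg's condition therefore holds along any subsequence on which $v_{n,k}$ has a positive limit. For centered $k$-dependent arrays, this condition implies asymptotic normality of the standardized row sums (\citealp{orey1958}; \citealp[Theorem 1.1]{janson2021}). Since the case $v_{n,k}\to0$ is trivial, $\ex[e^{\mathrm iuZ_{n,k}}]-e^{-u^2v_{n,k}/2}\to0$ for all $u\in\R$. Finally, both $\|\sum_ia_i\eps_{i,n}-Z_{n,k}\|_2$ and $\limsup_n|v_{n,k}-v|$ are at most $C\Theta(k)$, and we let $k\to\infty$.
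\end{proof}

For part 1 of the theorem, apply Lemma \ref{lem:clt} with $a_i=m^{-1/2}K((i-nt)/m)$. The sum $\sum_i(a_{i+1}-a_i)^2$ is at most $2\sup|K|$ times the difference between an upper and a lower Darboux sum of $K$ with mesh $1/m$, so it tends to zero. The remaining conditions follow from the convergence of Riemann sums of $K^2$ on $[-1,0]$ and $[0,1]$.

For part 2, let $\phi$ be continuous on $[0,1]$. Then $\sqrt n\langle\phi,\kappa_i\rangle-\phi(i/n)\to0$ uniformly over $i/n\in[h,1-h]$. For the other indices, of which there are at most $2nh+2=o(n)$, the difference is bounded by \eqref{eq:kappa}. Lemmas \ref{lem:variance} and \ref{lem:clt} yield
\begin{equation}\label{eq:unsmoothed}
H_n(\phi)=\frac1{\sqrt n}\sum_{i=1}^n\phi(i/n)\eps_{i,n}+o_\pr(1)\convw\Nc(0,\|\sigma\phi\|^2).
\end{equation}

For part 3, Lemma \ref{lem:variance} and \eqref{eq:kappa} give $\|H_n(f)\|_2\le C\|f\|$ for all $f\in L^2$. Hence the weak convergence in \eqref{eq:unsmoothed} extends from continuous functions to $L^2$ by density. Linearity and the Cram\'er--Wold device finish the proof. \qed

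%% ====================
\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:banach}}\label{sec:proof_main}
%% ====================

We call $(G_n)$ \emph{almost sub-Gaussian} if for every $\vartheta>0$ there is $\tau<\infty$ such that, for all large $n$, some $\tau$-sub-Gaussian random element $S_n$ of $L^2$ satisfies $\pr(\|G_n-S_n\|>\tau)\le\vartheta$.

\begin{lemma}\label{lem:tight}
Let Assumptions \ref{assump:kern} and \ref{assump:error} hold and $\liminf_nnh_n>0$. If $(G_n)$ is almost sub-Gaussian, then $H_n\convw W_\sigma$ in $\ell^\infty(\Gc)$ for every pregaussian $\Gc$.
\end{lemma}

\begin{proof}
For $x>\tau\delta$ and large $n$, Markov's inequality and \eqref{eq:talagrand} give
\begin{equation*}
\pr\Big(\sup_{f\in\Gc_\delta}|H_n(f)|>x\Big)\le\vartheta+\pr\Big(\sup_{f\in\Gc_\delta}|\langle f,S_n\rangle|>x-\tau\delta\Big)\le\vartheta+\frac{C\tau\,w(\Gc_\delta)}{x-\tau\delta}.
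\end{equation*}
Letting $\delta\to0$ and then $\vartheta\to0$ shows that $H_n$ is asymptotically equicontinuous on the totally bounded set $\Gc$. The claim follows from Theorem \ref{thm:fidi}\,(3) and Theorems 1.5.4 and 1.5.7 of \citet{vandervaart2023}.
\end{proof}

The next lemma produces the sub-Gaussian elements. Its point is that a polynomial tail with a polynomially small constant is dominated by a Gaussian tail up to the level $\sqrt{\log n}$.

\begin{lemma}\label{lem:truncation}
Let $A\ge1$, $a>0$, $p>2$ and $n\ge2$. Let $V_1,\dots,V_N$ be centered random elements of $L^2$ that vanish outside pairwise disjoint deterministic intervals $J_1,\dots,J_N$. Suppose that the $V_j$ with $j$ in any fixed residue class modulo $5$ are independent, and that
\begin{equation}\label{eq:tail_condition}
\pr(\|V_j\|>x)\le A\big(e^{-x^2/A}+n^{-a}x^{-p}\big),\qquad x>0 .
\end{equation}
For $M\ge1$, let $\pi=\sum_j\pr(\|V_j\|>M\sqrt{\log n})$. Then there is a $CM$-sub-Gaussian random element $S$ with
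\begin{equation*}
\pr\Big(\Big\|\sum_jV_j-S\Big\|>C\sqrt\pi\Big)\le\pi,
\end{equation*}
where $C$ depends only on $A$, $a$ and $p$.
\end{lemma}

\begin{proof}
Let $R=M\sqrt{\log n}$, $\bar V_j=V_j\id(\|V_j\|\le R)$ and $S=\sum_j(\bar V_j-\ex[\bar V_j])$. For $1\le x\le R$, we have $n^{-a}x^{-p}\le e^{-ax^2/M^2}$. Thus $\pr(\|\bar V_j\|>x)\le Ce^{-x^2/(CM^2)}$ for all $x>0$. Since $|\langle f,\bar V_j\rangle|\le\|f\id_{J_j}\|\,\|\bar V_j\|$, the usual bound on the moment generating function of a centered variable with Gaussian tails gives
\begin{equation*}
\ex\big[\exp\langle f,\bar V_j-\ex[\bar V_j]\rangle\big]\le\exp\big(CM^2\|f\id_{J_j}\|^2\big).
\end{equation*}
As $\sum_j\|f\id_{J_j}\|^2\le\|f\|^2$, the sum over each of the five residue classes is $CM$-sub-Gaussian, and hence so is $S$.

With probability at least $1-\pi$, no $V_j$ is truncated, and then $\sum_jV_j-S=\sum_j\ex[\bar V_j]$. The summands $\ex[\bar V_j]=-\ex[V_j\id(\|V_j\|>R)]$ have disjoint supports, and $\ex[\|V_j\|^2]\le C$ by \eqref{eq:tail_condition}. Therefore
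\begin{equation*}
\Big\|\sum_j\ex[\bar V_j]\Big\|^2\le\sum_j\ex[\|V_j\|^2]\,\pr(\|V_j\|>R)\le C\pi .\qedhere
\end{equation*}
\end{proof}

To verify \eqref{eq:tail_condition}, we use the Fuk--Nagaev inequality of \citet[Theorem 4 in the arXiv version]{einmahl2008}. For independent centered random elements $U_\nu$ of $L^2$ with sum $U$, for $s>2$ and $y>0$, it gives
\begin{equation*}
\pr\big(\|U\|\ge2\ex[\|U\|]+y\big)\le e^{-y^2/(3\Lambda)}+C_sy^{-s}\sum_\nu\ex[\|U_\nu\|^s],\qquad\Lambda=\sup_{\|f\|\le1}\ex[\langle f,U\rangle^2].
\end{equation*}
If $\sum_\nu\ex[\|U_\nu\|^2]\le v^2$, then $\ex[\|U\|]\le v$ and $\Lambda\le v^2$. Taking $y=x/2$ for $x\ge4v$, we obtain
\begin{equation}\label{eq:fuk}
\pr(\|U\|>x)\le4e^{-x^2/(12v^2)}+C_sx^{-s}\sum_\nu\ex[\|U_\nu\|^s],\qquad x>0,
\end{equation}
where for $x<4v$ the right-hand side exceeds one.

We now split $G_n$ according to the length of the memory. Let $D_0=G_n^{(1)}$ and $D_l=G_n^{(2^l)}-G_n^{(2^{l-1})}$ for $l\ge1$. With $L=2^l$, we have $D_l=\sum_iZ_{i,l}\kappa_i$, where $Z_{i,l}$ is a centered function of $\eta_{i-L+1},\dots,\eta_i$. Under Assumption \ref{assump:poly},
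\begin{equation}\label{eq:level}
\|Z_{i,l}\|_p\le CL^{-\gamma}.
\end{equation}
For $m\ge1$, define
\begin{equation*}
l_0=\lfloor\log_2m\rfloor,\qquad V_j=G_n^{(2^{l_0})}\id_{I_j}=\sum_{l=0}^{l_0}D_l\id_{I_j},\qquad b_n=m^{1/p-1/2}\Psi_n .
\end{equation*}
The element $V_j$ depends only on the $\eta_i$ with $(j-3)m\le i\le(j+1)m$. Hence the $V_j$ are independent within residue classes modulo $5$.

\begin{lemma}\label{lem:window}
Under Assumptions \ref{assump:kern} and \ref{assump:poly}, and for $m\ge1$,
\begin{equation*}
\pr(\|V_j\|>x)\le C\big(e^{-x^2/C}+b_n^px^{-p}\big),\qquad x>0 .
\end{equation*}
\end{lemma}

\begin{proof}
Fix $l\le l_0$. At most $3m+1$ consecutive indices $i$ contribute to $D_l\id_{I_j}$. We group them into at most $Cm/L$ consecutive blocks of length $L$, the last one possibly shorter, and let $U_\nu$ be the sum of $Z_{i,l}\kappa_i\id_{I_j}$ over the $\nu$-th block. Blocks of equal parity are independent. By \eqref{eq:kappa} and \eqref{eq:level}, $\ex[\|U_\nu\|^p]^{1/p}\le CL^{1-\gamma}m^{-1/2}$, so that
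\begin{equation*}
\sum_\nu\ex[\|U_\nu\|^2]\le CL^{-2\alpha},\qquad\sum_\nu\ex[\|U_\nu\|^p]\le Cb_{n,l}^p,\qquad b_{n,l}:=m^{1/p-1/2}L^{1-\gamma-1/p}.
\end{equation*}
Applying \eqref{eq:fuk} to both parities gives
\begin{equation*}
\pr(\|D_l\id_{I_j}\|>x)\le8e^{-x^2L^{2\alpha}/C}+Cb_{n,l}^px^{-p}.
\end{equation*}
Thus the $(1-u)$-quantile of $\|D_l\id_{I_j}\|$ is at most
\begin{equation*}
q_l(u)=C\big(L^{-\alpha}\sqrt{\log(16/u)}+b_{n,l}u^{-1/p}\big).
\end{equation*}
For any event $E$ of probability $u>0$, it follows that $\ex[\|D_l\id_{I_j}\|\id_E]\le\int_0^uq_l(y)\diff y\le Cu\,q_l(u)$.

Take $E=\{\|V_j\|>x\}$, which we may assume to have positive probability, and sum over $l\le l_0$. We have $\sum_l2^{-l\alpha}<\infty$, and $\sum_{l\le l_0}b_{n,l}\le2b_n$ because $L^{1-\gamma-1/p}\le2\sum_{L/2<k\le L}k^{-\gamma-1/p}$. Hence
\begin{equation*}
x\le u^{-1}\ex[\|V_j\|\id_E]\le C\sqrt{\log(16/u)}+Cb_nu^{-1/p}.
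\end{equation*}
One of the two terms on the right is at least $x/2$. Solving for $u$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Condition \eqref{eq:rho} implies $m\log(n/m)\ge cn^{2/p}$. For large $n$, this forces $m\ge1$, and then $m\ge cn^{2/p}/\log n$. By the definition of $\Psi_n$, we have $cm^{-\alpha}\le b_n\le Cm^{-\min(\alpha,1/2-1/p)}\log(2m)$. Moreover, $h^{-1/p}b_n=\rho_n\sqrt{\log(1/h)}$. Thus, for some $a>0$ and all large $n$,
\begin{equation}\label{eq:bn}
m^{-\alpha}\le Cb_n,\qquad b_n^p\le n^{-a},\qquad b_n^p/h\le C(\log n)^{p/2}.
\end{equation}
Fix a large number $M$. The constants below do not depend on $M$ or $k$.

\emph{Step 1: Memory shorter than the window.} By Lemma \ref{lem:window} and \eqref{eq:bn}, Lemma \ref{lem:truncation} applies to the $V_j$, of which there are at most $2/h\le2n$. For large $n$, the exceptional probability satisfies
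\begin{equation*}
\pi_0\le\frac Ch\Big(n^{-M^2/C}+\frac{b_n^p}{M^p(\log n)^{p/2}}\Big)\le CM^{-p}.
\end{equation*}
Outside an event of probability at most $\pi_0$, $G_n^{(2^{l_0})}$ is therefore within distance $C$ of a $CM$-sub-Gaussian element.

\emph{Step 2: Memory longer than the window.} Let $l=l_0+k$ with $k\ge1$, so that $L=2^l>2^{k-1}m$. Partition $[0,1]$ into consecutive intervals $J_j$ of length $L/n$, the last one possibly shorter. There are at most $2/h$ of them. The element $D_l\id_{J_j}$ depends only on the $\eta_i$ with $(j-3)L\le i\le(j+1)L$, and at most $3L+1$ indices $i$ contribute to it. By duality, the last bound in \eqref{eq:kappa} gives $\|\sum_iz_i\kappa_i\|^2\le C\sum_iz_i^2$ for real $z_i$. Minkowski's inequality in $L^{p/2}(\Omega)$, \eqref{eq:level} and \eqref{eq:bn} now yield
\begin{equation*}
\ex[\|D_l\id_{J_j}\|^p]^{1/p}\le CL^{1/2-\gamma}\le C2^{-k\alpha}b_n .
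\end{equation*}
By Markov's inequality, Lemma \ref{lem:truncation} applies to the elements $2^{k\alpha/2}D_l\id_{J_j}$, with exceptional probability
\begin{equation*}
\pi_k\le\frac Ch\cdot\frac{2^{-kp\alpha/2}b_n^p}{M^p(\log n)^{p/2}}\le C2^{-kp\alpha/2}M^{-p}.
\end{equation*}
Outside an event of probability at most $\pi_k$, $D_l$ is therefore within distance $C2^{-k\alpha/2}$ of a $CM2^{-k\alpha/2}$-sub-Gaussian element.

\emph{Step 3: Summation.} By \eqref{eq:remainder}, we can choose $k_n$ such that
\begin{equation*}
\ex\Big[\Big\|G_n-G_n^{(2^{l_0})}-\sum_{k=1}^{k_n}D_{l_0+k}\Big\|^2\Big]\le\frac1n .
\end{equation*}
Let $S_n$ be the sum of the sub-Gaussian elements from Step 1 and from Step 2 for $k\le k_n$. All bounds in Step 2 are summable in $k$. Hence $S_n$ is $CM$-sub-Gaussian and
\begin{equation*}
\pr(\|G_n-S_n\|>C)\le CM^{-p}+1/n .
\end{equation*}
Since $M$ can be arbitrarily large, $(G_n)$ is almost sub-Gaussian. Lemma \ref{lem:tight} gives the first claim.

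\emph{Step 4: Necessity of pregaussianity.} If $H_n$ converges weakly in $\ell^\infty(\Gc)$, its limit is a tight version of $W_\sigma$ by Theorem \ref{thm:fidi}\,(3). Thus $\sigma\Gc$ is pregaussian. If $\inf_t\sigma(t)>0$, it follows that $\Gc$ is totally bounded. Moreover, \eqref{eq:talagrand} applied to $Z(f)=W(f/\sigma)$ gives $w(\Gc_\delta)\le Cw((\sigma\Gc)_{C\delta})\to0$. Hence $\Gc$ is pregaussian.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:banach}]
The map $\psi\mapsto f_\psi$ is injective, since $L^2$ is dense in $B$. Let $\Gc$ be the image of the unit ball of $B^*$. Then $x\mapsto(\psi(x))_{f_\psi\in\Gc}$ is an isometry from $B$ onto a closed subspace of $\ell^\infty(\Gc)$. It sends $G_n$ to $H_n$, and $G$ to a tight version of $W_\sigma$. By the argument in Step 4, $\Gc$ is pregaussian. Theorem \ref{thm:main} gives weak convergence in $\ell^\infty(\Gc)$, and hence in the closed subspace.
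\end{proof}

%% ====================
\subsection{Proof of Theorem \ref{thm:sharp}}\label{sec:proof_sharp}
%% ====================

The following lemma turns a sequence of finite classes into one pregaussian class.

\begin{lemma}\label{lem:gluing}
Suppose that $\sup_{f\in\Gc}|H_n(f)|=\Oc_\pr(1)$ for every pregaussian $\Gc$. If $T_n$ is a subset of the unit ball of $L^2$ with at most $N_n$ elements, where $2\le N_n<\infty$, then $\max_{f\in T_n}|H_n(f)|=\Oc_\pr(\sqrt{\log N_n})$.
\end{lemma}

\begin{proof}
Otherwise, there are $\vartheta>0$ and $n_1<n_2<\dots$ such that $\max_{f\in T_{n_k}}|H_{n_k}(f)|>4^k\sqrt{\log N_{n_k}}$ with probability at least $\vartheta$. Put $F_k=2^{-k}(\log N_{n_k})^{-1/2}T_{n_k}$ and $\Gc=\bigcup_kF_k$. Then $\sup_{f\in\Gc}|H_n(f)|$ is not bounded in probability.

The elements of $F_k$ have norm at most $C2^{-k}$, and $w(F_k)\le C2^{-k}$ by the standard bound for Gaussian maxima. Thus $\Gc$ is totally bounded and has no accumulation point other than $0$. Given $k_0$, for small $\delta$, any two distinct elements of $\Gc$ within distance $\delta$ both lie in $\{0\}\cup\bigcup_{k>k_0}F_k$. Then $w(\Gc_\delta)\le2\sum_{k>k_0}w(F_k)\le C2^{-k_0}$. Hence $\Gc$ is pregaussian, which is a contradiction.
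\end{proof}

In the rest of this subsection, let $m=\lceil nh\rceil$, $d=n/m\to\infty$ and $\bar\rho_n=n^{1/p}\Psi_n/\sqrt{m\log d}$. If $nh\ge1$, then $\bar\rho_n$ is of the same order as $\rho_n$. If $nh<1$, then $\bar\rho_n=n^{1/p}/\sqrt{\log n}$. The hypotheses on $\rho_n$ therefore carry over to $\bar\rho_n$, possibly with a smaller $c$ in part 2.

For $1\le j\le N=\lfloor d/5\rfloor$, let $f_j$ be the indicator of $(5(j-1)m/n,5jm/n]$, normalized in $L^2$. Let $a_{j,i}=\langle f_j,\kappa_i\rangle$ for $1\le i\le n$, and $a_{j,i}=0$ otherwise. Then $|a_{j,i}|\le Cm^{-1/2}$, and $a_{j,i}=0$ unless $(5j-6)m<i<(5j+1)m$. Since $\int K=1$,
\begin{equation}\label{eq:weights}
a_{j,i}=(5m)^{-1/2}\ \text{ for }(5j-4)m\le i\le(5j-1)m,\qquad\sum_ia_{j,i}=\sqrt{5m}\ \text{ for }1<j<N .
\end{equation}
The second identity holds because every translate of the $j$-th interval contains exactly $5m$ points of $\Z/n$.

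\emph{Step 1: Reduction to one sample size.} Suppose that, for infinitely many $n$, we have a stationary series $X^{[n]}$ that has the same law as $-X^{[n]}$, satisfies the required dependence bound with a constant independent of $n$, and fulfills
\begin{equation}\label{eq:spike}
\pr\Big(\max_{j\le N}\Big|\sum_ia_{j,i}X_i^{[n]}\Big|>z_n\sqrt{\log d}\Big)\ge\vartheta,
\end{equation}
where $z_n\to\infty$ and $\vartheta>0$ is fixed. Choose $n_1<n_2<\dots$ with $z_{n_k}\ge4^k$, and let
\begin{equation*}
X_i=X_i^{[0]}+\sum_{k\ge1}2^{-k}X_i^{[n_k]},
\end{equation*}
where $X^{[0]}$ is i.i.d.\ standard normal and the components are driven by independent innovations. The joint innovations take values in $\R^\N$, which is Borel isomorphic to $\R$. The series $X$ inherits the dependence bound by the triangle inequality, has $\sigma^2\ge1$, and is i.i.d.\ if all components are.

For independent random vectors $U$ and $U'$ with $U$ symmetric, and for any norm $|\cdot|$, the inequality $2|U|\le|U+U'|+|U'-U|$ gives $\pr(|U|>x)\le2\pr(|U+U'|>x)$. Hence, at $n=n_k$, $\max_j|H_n(f_j)|>2^k\sqrt{\log d}$ with probability at least $\vartheta/2$. Lemma \ref{lem:gluing} then provides the class $\Gc$. It remains to construct $X^{[n]}$.

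\emph{Step 2: The general case and part 1.} Let the $\xi_i$ be i.i.d., equal to $\pm n^{1/p}$ with probability $1/(2n)$ each, and zero otherwise. Put
\begin{equation*}
X_i^{[n]}=\sum_{k=1}^m\omega_k\xi_{i-k+1},\qquad\omega_k=k^{-\gamma-1/p}.
\end{equation*}
We have $\|\xi_0\|_p=1$ and $\|\xi_0\|_2=n^{1/p-1/2}\le m^{1/p-1/2}$. By the inequalities of Rosenthal and H\"older,
\begin{equation*}
\lambda_p(k)\le C\Big(\sum_{k<l\le m}\omega_l^p\Big)^{1/p}+Cm^{1/p-1/2}\Big(\sum_{k<l\le m}\omega_l^2\Big)^{1/2}\le C\Big(\sum_{l>k}\omega_l^p\Big)^{1/p}\le C(k+1)^{-\gamma}.
\end{equation*}
The vector $(\sum_ia_{j,i}X_i^{[n]})_{j\le N}$ equals $\sum_s\xi_sv_s$, where $v_s=(\sum_{k=1}^m\omega_ka_{j,s+k-1})_{j\le N}$. By \eqref{eq:weights}, the maximum norm satisfies $|v_s|_\infty\ge\Psi_n/\sqrt{5m}$ whenever $(5j-4)m<s\le(5j-2)m$ for some $j\le N$. For large $n$, there are $2mN\ge n/5$ such indices $s$, and with probability at least $1-e^{-1/5}$, one of them has $\xi_s\ne0$. L\'evy's inequality for independent symmetric summands \citep[Proposition 2.3]{ledoux1991} states that
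\begin{equation*}
\pr\Big(\max_s|\xi_sv_s|_\infty>x\Big)\le2\,\pr\Big(\Big|\sum_s\xi_sv_s\Big|_\infty>x\Big).
\end{equation*}
This proves \eqref{eq:spike} with $z_n=\bar\rho_n/3$, along a subsequence on which $\bar\rho_n\to\infty$. If $\gamma>1-1/p$, then $\Psi_n$ is bounded, and the same argument applies to $X_i^{[n]}=\xi_i$ with $z_n=\bar\rho_n/(3\Psi_n)$.

\emph{Step 3: Part 2.} By part 1, we may assume $\gamma\le1-1/p$. Then $\Psi_n\le Cm^{1-\gamma-1/p}\log n$ and $\bar\rho_n\le Cd^{1/p}m^{-\alpha}\log n$. We pass to a subsequence on which $d^{1/p}m^{-\alpha}\ge n^{c_0}$ for some $c_0>0$. In particular, $\log d$ is of order $\log n$. Let $q=\lceil\log^2n\rceil$, $L=5qm$ and $u=\sqrt{2\log d}/p$. For independent standard normal $\zeta_i$, put
\begin{equation*}
Z_i=L^{-1/2}\sum_{k=0}^{L-1}\zeta_{i-k},\qquad X_i^{[n]}=\frac{\sinh(uZ_i)}{L^\gamma u\,d^{1/p}}.
\end{equation*}
Note that $\|e^{\pm uZ_i}\|_p=e^{pu^2/2}=d^{1/p}$. The variable $e^{\pm uZ_i}$ is a product of $L$ independent factors, and $u\le\sqrt L$. Resampling one factor therefore changes it by at most $Cd^{1/p}u/\sqrt L$ in $L^p(\Omega)$. Hence $\delta_p(k)\le CL^{-\gamma-1/2}\id(k<L)\le C(k+1)^{-\gamma-1/2}$, and the bound on $\lambda_p$ follows from \eqref{eq:burkholder}.

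Consider those $j<N$ that are positive multiples of $2q$. There are $d^{1+o(1)}$ of them, and the corresponding sums $\sum_ia_{j,i}X_i^{[n]}$ involve disjoint sets of innovations. Let $A_j$ be $L^{-1/2}$ times the sum of the $\zeta_s$ with $(5j+1)m-L<s\le(5j-6)m$. These innovations enter every $Z_i$ with $a_{j,i}\ne0$. For such $i$, we can thus write $Z_i=A_j+R_{j,i}$, where $\var(R_{j,i})=7m/L\le2/q$ and the family $(R_{j,i})$ is independent of the family $(A_j)$.

The $A_j$ are i.i.d.\ centered normal with variance tending to one. If $j^*$ maximizes $A_j$, then $uA_{j^*}=(2/p+o_\pr(1))\log d$. Conditioning on $j^*$ gives
\begin{equation*}
\ex\Big[\Big|\sum_ia_{j^*,i}\big(e^{\pm uR_{j^*,i}}-1\big)\Big|\Big]\le C\sqrt m\,\frac u{\sqrt q}=o(\sqrt m).
\end{equation*}
Together with \eqref{eq:weights}, this yields
\begin{equation*}
\sum_ia_{j^*,i}X_i^{[n]}=\frac{\sqrt{5m}\,e^{uA_{j^*}}}{L^\gamma u\,d^{1/p}}\Big(\frac12+o_\pr(1)\Big)=d^{1/p}m^{-\alpha}n^{o_\pr(1)}.
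\end{equation*}
Therefore \eqref{eq:spike} holds with $z_n=n^{c_0/2}$. \qed

%% ====================
\subsection{Proof of Theorem \ref{thm:criterion}}
%% ====================

Statement 1 implies statement 2 by the continuous mapping theorem. For the other implications, we take $n$ so large that $m\ge1$, so that there are at most $n$ windows $I_j$.

\emph{Statement 3 implies statement 1.} Assumption \ref{assump:poly} holds with $\gamma=1$, for which $b_n\le Cm^{1/p-1/2}$. By Lemma \ref{lem:window} and $m\gtrsim n^c$, the elements $V_j$ from Section \ref{sec:proof_main} satisfy \eqref{eq:tail_condition}. Since $\Theta$ decays geometrically, \eqref{eq:remainder} gives $\|G_n-\sum_jV_j\|=o_\pr(1)$. Hence, for $\vartheta\in(0,1/2)$, statement 3 provides $M\ge1$ with $\pr(\max_j\|V_j\|>M\sqrt{\log n})\le\vartheta$ for large $n$. Let $p_j=\pr(\|V_j\|>M\sqrt{\log n})$. Within each residue class modulo $5$, independence gives
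\begin{equation*}
1-\vartheta\le\prod_j(1-p_j)\le\exp\Big(-\sum_jp_j\Big).
\end{equation*}
Thus Lemma \ref{lem:truncation} applies with $\pi\le10\vartheta$. It follows that $(G_n)$ is almost sub-Gaussian, and Lemma \ref{lem:tight} yields statement 1.

\emph{Statement 2 implies statement 3.} We show that, on each window, $G_n$ is close to one of polynomially many subspaces of dimension $\Oc(\log n)$. By \eqref{eq:remainder}, we can choose $\ell=\lceil C\log n\rceil$ such that $\|G_n-G_n^{(\ell)}\|=o_\pr(1)$. Divide $\{1,\dots,n\}$ into consecutive blocks $B_\nu$ of length $\ell$, the last one possibly shorter. Fix $j$ and let $U_\nu=\sum_{i\in B_\nu}\eps_{i,n}^{(\ell)}\kappa_i\id_{I_j}$. Blocks of equal parity are independent. By Lemma \ref{lem:variance} and \eqref{eq:kappa},
\begin{equation*}
\sum_\nu\ex[\|U_\nu\|^2]\le C\sum_i\|\kappa_i\id_{I_j}\|^2\le C,\qquad\sum_\nu\ex[\|U_\nu\|^p]\le C\ell^pm^{1-p/2}.
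\end{equation*}
Call a block \emph{large} if $\|U_\nu\|>y:=m^{-(p-2)/(4p)}$. For some $a>0$ and large $n$,
\begin{equation*}
\sum_\nu\pr(\|U_\nu\|>y)\le y^{-p}\sum_\nu\ex[\|U_\nu\|^p]\le C\ell^pm^{-(p-2)/4}\le n^{-a}.
\end{equation*}
Let $q=\lceil2/a\rceil$. By independence, the probability that at least $q$ blocks of a given parity are large is at most $n^{-aq}\le n^{-2}$.

The remaining blocks contribute $\sum_\nu\bar U_\nu$, where $\bar U_\nu=U_\nu\id(\|U_\nu\|\le y)$. Since the $U_\nu$ are centered, $\|\sum_\nu\ex[\bar U_\nu]\|\le y^{1-p}\sum_\nu\ex[\|U_\nu\|^p]\le1$. Moreover, for a sufficiently large fixed $s$ and large $n$,
\begin{equation*}
\sum_\nu\ex\big[\|\bar U_\nu-\ex[\bar U_\nu]\|^s\big]\le C(2y)^{s-2}\le n^{-2}.
\end{equation*}
Applying \eqref{eq:fuk} with this $s$ to both parities, we find $C_1$ such that $\pr(\|\sum_\nu\bar U_\nu\|>C_1\sqrt{\log n})\le Cn^{-2}$.

A union bound over the windows shows that, with probability $1-\Oc(1/n)$, every $G_n^{(\ell)}\id_{I_j}$ is within distance $C_1\sqrt{\log n}$ of a space of the form
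\begin{equation*}
E=\operatorname{span}\{\kappa_i\id_{I_j}:i\in B_{\nu_1}\cup\dots\cup B_{\nu_{2q}}\}.
\end{equation*}
These spaces are deterministic and have dimension at most $2q\ell$, and there are at most $n^{2q+1}$ of them. Let $T_n$ be the union of minimal $1/2$-nets of their unit spheres. Then $T_n$ has at most $n^{2q+1}5^{2q\ell}\le n^C$ elements. Functions in $E$ vanish outside $I_j$, so the orthogonal projection of $G_n^{(\ell)}\id_{I_j}$ onto $E$ has norm at most $2\max_{f\in T_n}|\langle f,G_n^{(\ell)}\rangle|$. On the event above, we conclude that
\begin{equation*}
\max_j\|G_n\id_{I_j}\|\le2\max_{f\in T_n}|H_n(f)|+C_1\sqrt{\log n}+3\|G_n-G_n^{(\ell)}\| .
\end{equation*}
By statement 2 and Lemma \ref{lem:gluing}, the right-hand side is $\Oc_\pr(\sqrt{\log n})$. \qed

%% ====================
\subsection{Proof of Proposition \ref{prop:test}}
%% ====================

The function $\bar\kappa_n=n^{-1/2}\sum_i\kappa_i$ is uniformly bounded and, as a Riemann sum of $K$, tends to $1$ at each point of $(0,1)$. Hence $\|\bar\kappa_n-1\|\to0$. Under the null hypothesis, \eqref{eq:unsmoothed} gives
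\begin{equation*}
\widehat G_n=G_n-\Big(\frac1{\sqrt n}\sum_{i=1}^n\eps_{i,n}\Big)\bar\kappa_n=G_n-H_n(1)+o_\pr(1)\quad\text{in }L^2 .
\end{equation*}
The class $\Gc\cup\{1\}$ is bounded in $L^2$ and pregaussian. Part 1 follows from Theorem \ref{thm:main} and the continuous mapping theorem.

Under the alternative, $\widehat G_n$ has the additional deterministic term $\Delta_n(\sum_{i/n\in J_n}\kappa_i-k_nn^{-1/2}\bar\kappa_n)$, where $k_n\sim n|J_n|$ is the number of design points in $J_n$. Let $J_n'$ be the $h$-neighborhood of $J_n$, so that $|J_n|\le|J_n'|\le3|J_n|$. The integral of the deterministic term over $J_n'$ is
\begin{equation*}
\frac{\Delta_nk_n}{\sqrt n}\Big(1-\int_{J_n'}\bar\kappa_n(t)\diff t\Big)=\Delta_n\sqrt n\,|J_n|\,(1+o(1)).
\end{equation*}
By part 1, $Q_n(\Gc^\theta)\ge c|\Delta_n|\sqrt{n|J_n|}/\log^\theta(e/|J_n|)-\Oc_\pr(1)$, which proves part 2. \qed

\end{document}
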